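\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf An Elementary Proof of Parameter Identification by Adaptive
Synchronization in Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf \large Abstract}

A theorem of Lin and Ma states that an adaptive response system with
linear and cubic coupling synchronizes with any bounded trajectory of
a quadratic system, and that it recovers the unknown parameters when
the functions multiplying them are linearly independent on the
synchronized orbit. We give a short proof by calculus, which needs no
invariance principle and no theory of persistent excitation.
Independence on a single orbit in the positive limit set of the
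driving signal is enough. An explicit example shows that independence
on the limit set as a whole is not. The same proof gives their result
for scalar time-delay systems with globally Lipschitz nonlinearities
and a bounded driving signal.

~\\

PACS: 05.45.Xt, 05.45.Gg.

\section{Introduction}

Synchronization has been studied since the clocks of Huygens, and for
chaotic systems since the work of Pecora and Carroll \cite{PC}. One of
its uses is to fit a model to a signal: the model is coupled to the
signal, and its parameters are adjusted until the two agree
\cite{Parlitz,Huang}. Lin and Ma \cite{LM} showed that the states may
agree while the parameters remain wrong, and they traced this to linear
dependence among the terms of the model. A linear independence
condition was also put forward by Yu et al.\ \cite{Yu}.

The setting of \cite{LM} is a driving system in $\mathbb{R}^n$,
\begin{equation}\label{drive}
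 \dot{\bm{x}}=\bm{F}(\bm{x},\bm{p}),\qquad
 F_i(\bm{x},\bm{p})=c_i(\bm{x})+\sum_{j=1}^m p_{ij}f_{ij}(\bm{x}),
\end{equation}
with unknown parameters $p_{ij}$ and a given solution $\bm{x}(t)$ that
is {\it bounded} for $t\geqslant0$. The functions $c_i$ and $f_{ij}$
are continuous, and $m$ may depend on $i$. With
$\bm{e}=\bm{y}-\bm{x}$, the response system is
\begin{equation}\label{response}
 \begin{array}{l}
 \dot{y}_i=F_i(\bm{y},\bm{q})+\epsilon_ie_i+\omega_ie_i^3,\\[3pt]
 \dot{\epsilon}_i=-r_ie_i^2,\qquad
 \dot{\omega}_i=-s_ie_i^4,\qquad
 \dot{q}_{ij}=-\delta_{ij}e_if_{ij}(\bm{y}),
 \end{array}
\end{equation}
where $r_i$, $s_i$, $\delta_{ij}$ are any positive constants. Let
$\Omega$ be the positive limit set of $\bm{x}(t)$. There are two
hypotheses.

\medskip
\noindent [HPT]: {\it each $F_i(\bm{x},\bm{p})$ is a polynomial in
$\bm{x}$ of degree at most two.}

\smallskip
\noindent [LIM]: {\it for each $i$, the functions
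$f_{i1},\dots,f_{im}$ are linearly independent on some synchronized
orbit, that is, on some orbit of (\ref{drive}) contained in $\Omega$.}
\medskip

\noindent The main theorem of Lin and Ma \cite[Proposition 4.1]{LM}
asserts that then $\bm{e}(t)\to\bm{0}$ and $\bm{q}(t)\to\bm{p}$ for all
initial values. They speak of the synchronized orbit and of $\Omega$
interchangeably. This makes no difference when $\Omega$ is an
equilibrium, a periodic orbit, or an attractor with a dense orbit. For
general $\Omega$ the hypothesis has to refer to an orbit, as above,
because the other reading makes the assertion false (Section 2).

The proof in \cite{LM} builds a Lyapunov function, applies the LaSalle
invariance principle \cite{LaSalle}, and describes the largest
invariant set by constants $q_{ij}^*$, which are then compared with
$p_{ij}$. The invariance principle makes $\bm{q}$ constant on each
limiting orbit, but the constant may vary from one orbit to another.
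A further argument is therefore needed unless independence holds on
every orbit in $\Omega$. The standard alternative in adaptive control
is the theory of persistent excitation \cite{MN,Anderson}; see
\cite{Jenkins,Loria} for later accounts. It gives uniform convergence,
but it requires excitation on every time window of a fixed length. For
$m\geqslant2$, both of these stronger requirements fail as soon as
$\Omega$ contains an equilibrium, as the Lorenz attractor does.
Criteria without persistent excitation are given in \cite{BO} for
linear gradient equations.

This leads to the question: ``How much of this theory does the theorem
need?'' We show that calculus and the basic facts on continuation and
continuous dependence of solutions suffice. The point is that one need
not find out where the parameter error goes. Its weighted {\it length}
converges automatically, so it is enough to see it vanish along one
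sequence of times, and a single integration of the error equation
shows that it does. No invariant set, second derivative or excitation
estimate appears. Since the argument concerns only functions of time,
it also replaces the invariance principle for functional differential
equations \cite{Hale}, which \cite{LM} uses for delays.

The individual devices have earlier sources. The a priori bound in
Section 4 is the Lyapunov computation of \cite{LM}, which follows
Huang, rearranged as is customary in high-gain adaptive control
\cite{WB}. Differentiating $u^3$ in place of invoking Barb\u{a}lat's
lemma is Tao's device \cite{Tao}; see also \cite{FW}. Treating the
parameter error as nearly constant over a time window is classical
\cite{MN}. Passing to a limit of time translates, and the idea that one
good limit can suffice, come from the method of limiting equations
\cite{Artstein,Andreev}. What is offered here is their combination into
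a short and complete proof, which uses no theorem from these works.

Section 2 gives the example that fixes the meaning of [LIM]. Sections 3
and 4 contain the whole proof of the main theorem and do not depend on
the example. Section 5 treats time delay, and Section 6 concludes.
Throughout, $|\cdot|$ is the Euclidean norm and $L^2=L^2(0,\infty)$.

\section{An Example Showing the Need for Independence on an Orbit}

Take $n=4$, $m=2$, $f_{i1}=x_1$ and $f_{i2}=x_2$ for all $i$, and
$$
 (c_1,c_2,c_3,c_4)=(-x_2x_3,\;x_1x_3,\;-x_3^2,\;0),\qquad \bm{p}=\bm{0}.
$$
Then [HPT] holds. With $w(t)=1/(t+36)$, a bounded solution of
(\ref{drive}) is
$$
 \bm{x}(t)=\big(\cos\ln(t+36),\;\sin\ln(t+36),\;w(t),\;0\big).
$$
Its limit set $\Omega$ is a circle of equilibria. The functions $x_1$
and $x_2$ are independent on $\Omega$ and on every tail of the driving
signal, but on no orbit in $\Omega$.

Let $r_i=s_i=\delta_{ij}=1$. The equations of (\ref{response}) with
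$i\leqslant3$ are solved by $y_i=x_i$ and
$q_{ij}=\epsilon_i=\omega_i=0$. For $i=4$, drop the index and put
$\bm{\theta}=(q_{41},q_{42})$, $\bm{\phi}=(x_1,x_2)$ and
$\bm{\nu}=(-x_2,x_1)$. The remaining equations are
$$
 \dot e=\bm{\theta}\cdot\bm{\phi}+\epsilon e+\omega e^3,\qquad
 \dot{\bm{\theta}}=-e\bm{\phi},\qquad
 \dot\epsilon=-e^2,\qquad \dot\omega=-e^4.
$$
Start from $e=\epsilon=\omega=0$ and $\bm{\theta}=\bm{\nu}(0)$. The sum
$e^2+|\bm{\theta}|^2+\epsilon^2+\omega^2$ has zero derivative, so it
stays equal to $1$. In particular, the solution is global and
$\int_0^te^2=-\epsilon(t)\leqslant1$. Since
$\bm{\phi}\cdot\bm{\nu}=0$, $\dot{\bm{\nu}}=-w\bm{\phi}$ and
$\dot w=-w^2$, we have
$$
 \left|\frac{d}{dt}\big(\bm{\theta}\cdot\bm{\nu}+we\big)\right|
 =\big|we\,(\epsilon+\omega e^2-w)\big|\leqslant3w|e|.
$$
As $\int_0^\infty w^2=1/36$, the Cauchy--Schwarz inequality bounds the
integral of the right side by $1/2$. Hence
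$\bm{\theta}\cdot\bm{\nu}+we$, which starts at $1$, never falls below
$1/2$. Because $we\to0$, it follows that
$\liminf_{t\to\infty}|\bm{\theta}(t)|\geqslant1/2$, and the parameters
are not identified.

\section{The Mechanism Forcing Identification}

Consider a scalar function $u(t)$ and a vector function
$\bm{\theta}(t)\in\mathbb{R}^m$ that satisfy, for $t\geqslant0$,
\begin{equation}\label{model}
 \dot u=\bm{\theta}\cdot\bm{\phi}+h,\qquad
 \dot\theta_j=-\delta_ju\phi_j\qquad(\delta_j>0).
\end{equation}
Suppose that $\bm{\phi}$ and $h$ are continuous, that $\bm{\phi}$ is
bounded, and that $u,h\in L^2$. We use twice the fact that a function
with an integrable derivative has a finite limit.

First, the function
$$
 E=u^2+\sum_{j=1}^m\theta_j^2/\delta_j
$$
has the integrable derivative $2uh$. So {\it $E$ has a limit}, and $u$
and $\bm{\theta}$ are bounded. Next, $u^3$ has the integrable
derivative $3u^2\,\bm{\theta}\cdot\bm{\phi}+3u\,(uh)$. So $u$ has a
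limit, which is zero because $u\in L^2$. By (\ref{model}),
$\dot{\bm{\theta}}\to\bm{0}$ as well.

Now suppose that, for some sequence $t_k\to\infty$ and some continuous
$\bm{\psi}$,
\begin{equation}\label{translate}
 \bm{\phi}(t_k+\sigma)\to\bm{\psi}(\sigma)\qquad
 \mbox{for every }\sigma\geqslant0.
\end{equation}
Pass to a subsequence along which $\bm{\theta}(t_k)$ has a limit
$\bm{\theta}^*$. Since $\dot{\bm{\theta}}\to\bm{0}$, also
$\bm{\theta}(t_k+\sigma)\to\bm{\theta}^*$ for every $\sigma\geqslant0$.
For fixed $T>0$, integration of (\ref{model}) gives
$$
 \int_0^T\bm{\theta}(t_k+\sigma)\cdot\bm{\phi}(t_k+\sigma)\,d\sigma
 =u(t_k+T)-u(t_k)-\int_{t_k}^{t_k+T}h\,dt.
$$
The right side tends to zero, because $u\to0$ and $h\in L^2$. By
bounded convergence, $\int_0^T\bm{\theta}^*\cdot\bm{\psi}\,d\sigma=0$
for all $T$, that is,
\begin{equation}\label{relation}
 \bm{\theta}^*\cdot\bm{\psi}\equiv0.
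\end{equation}
If the components of $\bm{\psi}$ are linearly independent, then
$\bm{\theta}^*=\bm{0}$, so $E(t_k)\to0$. Since $E$ has a limit,
$E(t)\to0$. We have proved the following.

\begin{prop}\label{calc}
Let (\ref{model}) hold with $\bm{\phi}$ and $h$ continuous, $\bm{\phi}$
bounded, and $u,h\in L^2$. Then $u(t)\to0$. If, moreover,
(\ref{translate}) holds for some $t_k\to\infty$ and some continuous
$\bm{\psi}$ whose components are linearly independent on $[0,\infty)$,
then $\bm{\theta}(t)\to\bm{0}$.
\end{prop}

\begin{remark}
{\rm Without independence, $\bm{\theta}$ need not converge at all. In
Section 2, every constant unit vector occurs as a limit $\bm{\psi}$. By
(\ref{relation}), the only possible limit of $\bm{\theta}$ is then
$\bm{0}$, and this was excluded. So limiting constants $q_{ij}^*$ do
not exist in general, which is the reason for working with $E$.}
\end{remark}

\section{Synchronization and Identification in Quadratic Systems}

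Assume [HPT], and take any solution of (\ref{response}) on its maximal
forward interval of existence. Put $\theta_{ij}=q_{ij}-p_{ij}$ and
$\bm{\Delta}=\bm{F}(\bm{y},\bm{p})-\bm{F}(\bm{x},\bm{p})$. Then
\begin{equation}\label{error}
 \dot e_i=\sum_j\theta_{ij}f_{ij}(\bm{y})+h_i,\qquad
 \dot\theta_{ij}=-\delta_{ij}e_if_{ij}(\bm{y}),
\end{equation}
where $h_i=\Delta_i+\epsilon_ie_i+\omega_ie_i^3$. For each $i$ this has
the form (\ref{model}), so it remains to check the hypotheses of
Proposition \ref{calc}.

Define $R\geqslant0$ by
$$
 R^2=\sum_i\Big(e_i^2+\frac{\epsilon_i^2}{r_i}+\frac{\omega_i^2}{s_i}
 +\sum_j\frac{\theta_{ij}^2}{\delta_{ij}}\Big).
$$
All the adaptive terms cancel in the derivative of $R^2$, leaving
$2\bm{e}\cdot\bm{\Delta}$. Expanding the polynomial
$\bm{F}(\cdot,\bm{p})$ about the bounded point $\bm{x}(t)$ gives
$|\bm{\Delta}|\leqslant C(|\bm{e}|+|\bm{e}|^2)
\leqslant2C(|\bm{e}|+|\bm{e}|^3)$. Hence, for some constant $K$,
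\begin{equation}\label{energy}
 \frac{d}{dt}R^2=2\bm{e}\cdot\bm{\Delta}
 \leqslant K\sum_i(r_ie_i^2+s_ie_i^4)
 =-K\frac{d}{dt}\sum_i(\epsilon_i+\omega_i).
\end{equation}
Since $|\epsilon_i|\leqslant\sqrt{r_i}\,R$ and
$|\omega_i|\leqslant\sqrt{s_i}\,R$, integration yields
$R^2\leqslant C_0+C_1R$ with constants $C_0$ and $C_1$. So $R$ is
bounded, and the solution is bounded and exists for all $t\geqslant0$.
Then $r_i\int_0^te_i^2=\epsilon_i(0)-\epsilon_i(t)$ is bounded, so each
$e_i$ is in $L^2$, and so is each $h_i=O(|\bm{e}|)$. The functions
$f_{ij}(\bm{y}(t))$ are bounded, and Proposition \ref{calc} gives
$\bm{e}\to\bm{0}$.

Finally, let $f_{i1},\dots,f_{im}$ be independent on an orbit
$\bm{\xi}(\sigma)$ in $\Omega$. They are then independent on some $m$
of its points, and we choose the origin of time so that these have
$\sigma\geqslant0$. Take $t_k\to\infty$ with
$\bm{x}(t_k)\to\bm{\xi}(0)$. By continuous dependence on initial
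values, $\bm{x}(t_k+\sigma)\to\bm{\xi}(\sigma)$ for every
$\sigma\geqslant0$. As $\bm{e}\to\bm{0}$, we get
$f_{ij}(\bm{y}(t_k+\sigma))\to f_{ij}(\bm{\xi}(\sigma))$. This is
(\ref{translate}), so $\theta_{ij}\to0$ for all $j$. This completes the
proof of the theorem of Lin and Ma.

\begin{prop}\label{main}
Let $\bm{x}(t)$ be a bounded solution of (\ref{drive}), and assume
[HPT]. Then every solution of (\ref{response}) exists and is bounded
for all $t\geqslant0$, and $\bm{y}(t)-\bm{x}(t)\to\bm{0}$. If [LIM] also
holds, that is, if for each $i$ the functions $f_{i1},\dots,f_{im}$ are
linearly independent on some orbit in $\Omega$, then
$\bm{q}(t)\to\bm{p}$.
\end{prop}

\begin{remark}
{\rm Identification was proved for one index $i$ at a time. The
parameters of an equation that satisfies the independence condition are
therefore recovered even when other equations violate it.}
\end{remark}

\begin{remark}
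{\rm The degree entered only through the bound on $\bm{\Delta}$. For
polynomials of degree at most $2v+1$, with $v\geqslant1$, one has
$|\bm{\Delta}|\leqslant C(|\bm{e}|+|\bm{e}|^{2v+1})$, and the proof
applies once $e_i^3$ and $e_i^4$ are replaced throughout by
$e_i^{2v+1}$ and $e_i^{2v+2}$. This gives the extension indicated in
\cite[Remark 4.3]{LM}, and it shows that (\ref{response}) itself handles
cubic systems. If $\bm{F}(\cdot,\bm{p})$ is globally Lipschitz, then
$|\bm{\Delta}|\leqslant C|\bm{e}|$, and the proof applies with all terms
containing $\omega_i$ or $s_i$ deleted. This is the case treated in
\cite[Section 3]{LM}.}
\end{remark}

\section{Identification in the Presence of Time Delay}

Let $f$ and $g$ be globally Lipschitz with constants $k_f$ and $k_g$,
and let $\tau,\rho\geqslant0$. As before, the driving signal is assumed
to be bounded. It now solves
\begin{equation}\label{ddrive}
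 \dot x(t)=af(x(t))+bg(x(t-\tau)).
\end{equation}
With $e=y-x$, the response system of \cite[Section 5]{LM} is
\begin{equation}\label{dresponse}
 \begin{array}{l}
 \dot y=\alpha f(y)+\beta g(y(t-\tau))+\eta e+\omega e(t-\rho),\\[3pt]
 \dot\alpha=-ef(y),\quad \dot\beta=-eg(y(t-\tau)),\quad
 \dot\eta=-e^2,\quad \dot\omega=-e\,e(t-\rho).
 \end{array}
\end{equation}
Unmarked functions are evaluated at $t$, and the initial data for both
systems are continuous on $[-\max\{\tau,\rho\},0]$. The errors satisfy
(\ref{model}) with $u=e$, $\delta_1=\delta_2=1$, and
$$
 \bm{\theta}=(\alpha-a,\beta-b),\qquad
 \bm{\phi}=\big(f(y),g(y(t-\tau))\big),\qquad
 h=\Delta+\eta e+\omega e(t-\rho),
$$
where $\Delta=a[f(y)-f(x)]+b[g(y(t-\tau))-g(x(t-\tau))]$. Note that
$$
 |\Delta|\leqslant|a|k_f|e|+|b|k_g|e(t-\tau)|.
$$

Put $R^2=e^2+|\bm{\theta}|^2+\eta^2+\omega^2$ and $K=2|a|k_f+|b|k_g$.
The adaptive terms cancel again, and
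$$
 \frac{d}{dt}R^2=2e\Delta\leqslant K\big[e^2+e^2(t-\tau)\big].
$$
Since $\int_0^te^2=\eta(0)-\eta(t)$, integration gives
$$
 R^2(t)\leqslant R^2(0)+K\int_{-\tau}^0e^2+2K\big[\eta(0)-\eta(t)\big]
 \leqslant C_0+2KR(t).
$$
So $R$ is bounded, the solution is global, $\bm{\phi}$ is bounded, and
$e,h\in L^2$. Proposition \ref{calc} gives $e\to0$.

A synchronized orbit is here a solution $\xi$ of (\ref{ddrive}),
defined on $[-\tau,\infty)$, whose initial segment is in the positive
limit set: $x(t_k+\cdot)\to\xi$ uniformly on $[-\tau,0]$ for some
$t_k\to\infty$. Continuous dependence and $e\to0$ give
$y(t_k+\sigma)\to\xi(\sigma)$ for all $\sigma\geqslant-\tau$. Thus
(\ref{translate}) holds with
$\bm{\psi}(\sigma)=\big(f(\xi(\sigma)),g(\xi(\sigma-\tau))\big)$, and
Proposition \ref{calc} yields the delay result
\cite[Proposition 5.1]{LM}, with the boundedness of the signal made
explicit.

\begin{prop}
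Let $f$ and $g$ be globally Lipschitz, and let $x(t)$ be a bounded
solution of (\ref{ddrive}). Then every solution of (\ref{dresponse})
exists and is bounded for all $t\geqslant0$, and $y(t)-x(t)\to0$. If
$f(\xi(\sigma))$ and $g(\xi(\sigma-\tau))$ are linearly independent on
$\sigma\geqslant0$ for some synchronized orbit $\xi$, then
$\alpha(t)\to a$ and $\beta(t)\to b$.
\end{prop}

\section{Conclusion}

For a bounded driving signal, the theorem of Lin and Ma rests on two
observations. The squared norm of the errors and coupling strengths is
at most a linear function of that norm, which gives boundedness and a
square integrable synchronization error. The weighted length of the
parameter error then converges, and independence on one orbit in the
limit set forces its limit to be zero. The same two steps cover the
quadratic, globally Lipschitz and scalar delayed systems considered
above. They give no rate of convergence, and so they leave in place the
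warning of \cite{LM} that nearly dependent functions can defeat
identification in practice.

\end{document}
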